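# Separating the medium from the morphology in generalized cable theory

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized cable theory predicts that non-resistive media change the way neurons filter signals. Dendritic morphology also shapes this filtering, and it is disputed whether recordings can tell the two effects apart. We prove that recordings at two sites can, provided the frequency dependence of the medium and of the membrane is the same throughout the cell. For every finite cable model with a soma, the exact voltage transfer functions in both directions between the soma and one dendritic site, on any frequency band, determine the cable parameter $\kappa_\lambda^2(\omega)$ on that band up to a constant factor. The morphology is unknown, and no functional form is assumed for the frequency dependence. If the frequency dependence of either the axial impedance or the membrane admittance is known, current need only be injected at one of the sites. The first result extends to three-dimensional tissue, for almost all electrode placements, when the bulk media share one frequency dependence. For cables with a priori bounds on the morphology and on $\kappa_\lambda^2$, the identification is Hölder stable. One site is not enough, and stability fails without bounds on the morphology.

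## I. Introduction

Classical cable theory treats the media inside and around a neuron as resistors [1]. Bédard and Destexhe [2] extended it to media with arbitrary frequency-dependent impedance. They found that the medium acts on the spatial profile of the potential through a single parameter, $\kappa_\lambda(\omega)$, and they closed by asking for signatures of the medium in measurable quantities. Gomes et al. [3] then fitted this theory to somatic impedance spectra and inferred a large, diffusive extracellular impedance. Barbour [4] objected that a poorly represented dendritic tree could explain the same spectra, and the authors maintained their interpretation [5]. Underlying this exchange is a mathematical question. Can recordings determine the medium when the morphology is unknown?

Earlier identification results restrict one of these two unknowns. Cox [6] recovered the parameters of a prescribed cable model from its input impedance. Cox and Griffith [7] recovered quasi-active membrane properties from dual recordings in a known morphology. The related literature on fractional diffusion allows richer memory laws. Rundell and Zhang [8] recovered a distributed-order law when the spatial operator is known. With an unknown spatial operator, Jin and Kian recovered finitely many fractional orders [9], and the support bounds of a distributed order [10]. These arguments use the special form of the law. For neural tissue, that form is the point in dispute.

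In the present paper, both the morphology and the frequency dependence are left arbitrary. We assume that the morphology is finite and that the frequency dependence is continuous and spatially uniform. Two recorded quantities then trace an arc of a complex curve. The curve depends only on the morphology, and the medium sets the way it is traversed. We show that such a curve has only one admissible parametrization, up to scale. We then consider specific media, three-dimensional tissue and noisy data.

The proof borrows two ideas from the factorization theory of meromorphic functions: passing to a common right factor, and constraining that factor through the location of its values [11, 12]. The constraint comes from a theorem of Edrei [13].

## II. Methods

A *model* consists of a morphology, two recording sites $a\ne b$, and two *laws*. The law $z(\omega)$ is the frequency-dependent factor of the axial impedance, and $y(\omega)$ is that of the membrane admittance. They are continuous on a band $I=[\omega_1,\omega_2]$, with $0<\omega_1<\omega_2$, and we require

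$$q(\omega):=z(\omega)y(\omega)\in\mathbb S:=\mathbb C\setminus(-\infty,0].\tag{1}$$

This holds whenever $z$ and $y$ have positive real parts. In each cylinder, $\kappa_\lambda^2$ is a constant multiple of $q$. Table I gives the laws for the four models of [2].

| Model | Potential | $z$ | $y$ |
|---|---|---|---|
| Standard (SC) | $V_m$ | $1$ | $1+i\omega\tau_m$ |
| Closed circuit (FC) | $V_m$ | $z_i+z_e$ | $1+i\omega\tau_m$ |
| Open circuit (FO) | $V_i$ | $z_i$ | $\big[(1+i\omega\tau_m)^{-1}+z_e^{(m)}/r_m\big]^{-1}$ |
| Non-ideal (NIC) | $V_m$ | $z_i$ | $1+i\omega\tau_m/(1+i\omega\tau_M)$ |

*Table I. Laws of the different cable models, in the notation of [2]. Positive factors independent of frequency are absorbed in the morphology.*

*Cable morphologies.* The neuron is a compact connected metric graph $\Gamma$ with finitely many edges. The axial conductance factor $p(x)$ and the membrane density $m(x)$ are measurable and lie between positive constants. The membrane measure $\mu$ is $m\,dx$ plus finitely many positive atoms, which represent isopotential compartments. On the space $\mathcal H$ of continuous, edgewise $H^1$ functions, we set

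$$A(u,v)=\int_\Gamma p\,u'v'\,dx,\qquad B(u,v)=\int_\Gamma uv\,d\mu,\qquad \ell_j(v)=v(j),\quad j=a,b.$$

Branching and tapering are arbitrary, and the tips are sealed. The sites are *somato-dendritic* if $\mu(\{a\})>0$ and $\mu(\{b\})=0$.

*Spatial morphologies.* The tissue is a bounded Lipschitz domain $\Omega\subset\mathbb R^3$, grounded on its boundary. It contains finitely many cells, which are Lipschitz domains with disjoint closures in $\Omega$ and connected exterior. Now $\mathcal H$ consists of the piecewise $H^1$ functions vanishing on $\partial\Omega$, and

$$A(u,v)=\int\sigma\,\nabla u\cdot\nabla v\,dx,\qquad B(u,v)=\int_{\rm membranes}m\,[u][v]\,dS,$$

where $[u]$ is the jump across the membrane. The coefficients $\sigma(x)$ and $m(x)$ lie between positive constants, and $\sigma$ equals a constant $\sigma_i$ in the recorded cell $\mathcal D$. The electrode $\ell_j$ is the mean over a sphere of centre $j$ and radius $r_j$. The two closed balls are disjoint and lie in $\mathcal D$. In this setting the law $z$ is shared by the intracellular and extracellular bulk, and any interfacial impedance is included in $y$.

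*Recordings.* In both settings, conservation of the generalized current [2] for a unit injection at $j$ reads

$$z^{-1}A(V_j,v)+y\,B(V_j,v)=\ell_j(v)\qquad\text{for all }v\in\mathcal H.\tag{2}$$

The recorded impedances therefore have the form $Z_{ij}=\ell_i(V_j)=z\,G_{ij}(q)$, where the symmetric matrix $G$ depends only on the morphology and the sites. The voltage transfer functions are

$$F_1=Z_{ab}/Z_{aa}=G_{ab}/G_{aa},\qquad F_2=Z_{ab}/Z_{bb}=G_{ab}/G_{bb}.$$

We consider three protocols, each described by a *data map* $D(q)$:

$$D=\begin{cases}(F_1,\,F_2)&\text{injection at both sites, neither law known,}\\ (G_{aa},\,F_1)=(Z_{aa}/z,\,F_1)&\text{injection at }a,\ z\text{ known,}\\ (qG_{aa},\,F_1)=(yZ_{aa},\,F_1)&\text{injection at }a,\ y\text{ known.}\end{cases}\tag{3}$$

A tilde marks the quantities of a second, competing model.

## III. Results

We first prove the identification theorem for cables and apply it to specific media. We then treat spatial morphologies and imperfect data, and finally show the limits of identification.

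### A. Identification for an unknown morphology

**Theorem 1.** *Consider two cable models with arbitrary morphologies and laws as in Section II. Suppose that one of the following holds.*

1. *The sites of the first model are somato-dendritic, and the two models have the same $F_1$ and $F_2$ on $I$.*
2. *Either $z=\tilde z$ on $I$ or $y=\tilde y$ on $I$, and the two models have the same $Z_{aa}$ and $Z_{ab}$ on $I$.*

*Then $q/\tilde q$ is constant on $I$. The constant is positive if $q$ is not constant.*

In case 2, the unknown law is thus determined up to a constant. A free factor is unavoidable, because multiplying $z$ and $p$ by the same positive number leaves Eq. (2) unchanged.

#### 1. Properties of the Green matrix

We need the following facts, which are proved in Appendix A.

**Lemma 1.** *For every morphology, $G$ is meromorphic in $\mathbb C$, with*

$$G_{ij}(q)=G^\infty_{ij}+\sum_k\frac{\ell_i(\phi_k)\,\ell_j(\phi_k)}{q+\lambda_k}.\tag{4}$$

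*Here $G^\infty$ is positive semidefinite, and the real modes $\phi_k$ satisfy $A(\phi_k,\cdot)=\lambda_kB(\phi_k,\cdot)$, with $0\le\lambda_k\to\infty$. Moreover:*

*(i) For nonzero $s,t\in\mathbb R^2$ and $q\in\mathbb S$, both $t^TGt$ and $t^TGt/s^TGs$ lie in $\mathbb S$.*

*(ii) $F_1(0)=F_2(0)=1$, and $F_1F_2<1$ for $q>0$.*

*For cable morphologies, in addition:*

*(iii) $G^\infty=0$, $F_1<1$ for $q>0$, and $\phi_k(a)\ne0$ for some $k$ with $\lambda_k>0$.*

*(iv) There are $c,C>0$ such that, for large $q>0$, we have $c/q\le G_{jj}\le C$ and $|G_{ab}|\le Ce^{-c\sqrt q}$. For somato-dendritic sites, also $G_{aa}\le C/q$ and $G_{bb}\ge c/\sqrt q$.*

#### 2. Recovering the parameter of a curve

This section contains the main step. We say that a meromorphic function $f$ on $\mathbb C$ has *property (P)* if there are $\varepsilon>0$ and $M\in\mathbb R$ such that

$$f(q)\in(-\varepsilon,0)\quad\Longrightarrow\quad q\in(-\infty,M].$$

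The functions in Lemma 1(i) have this property.

**Lemma 2.** *Let $f=(f_1,f_2)$ and $g=(g_1,g_2)$ be pairs of meromorphic functions on $\mathbb C$ that satisfy one of the following.*

*(a) The functions $f_1$ and $g_1$ have property (P), and $f_2\not\equiv0$. As $q\to+\infty$, $f_1$ tends to zero through positive values, and $f_2=O(f_1^{\,n})$ for every $n$.*

*(b) All four functions have property (P), and $f_1,f_2$ are algebraically independent over $\mathbb C$.*

*If $g=f\circ\varphi$ on a disc, with $\varphi$ holomorphic and nonconstant, then $\varphi(q)=cq+d$ with $c>0$ and $d\in\mathbb R$.*

*Proof.* There are four steps.

1\. *Both pairs factor through one Riemann surface.* We use the analytic configurations of Weierstrass and Weyl [14, §§2–3]. An element is a germ of an injective map $t\mapsto(x_1(t),x_2(t))$, with meromorphic components and $x_1$ nonconstant, taken up to a biholomorphic change of $t$. The connected components of the space of elements are Riemann surfaces, on which $x_1$ and $x_2$ are meromorphic.

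Near any point $q_0$, choose a coordinate $t$ in which $f_1=f_1(q_0)+t^n$ or $f_1=t^{-n}$. Let $k$ be the greatest common divisor of $n$ and the exponents occurring in the Laurent series of $f_2$. Then $f$ is locally an injective function of $t^k$, and so defines an element $h(q_0)$. This gives a nonconstant holomorphic map $h:\mathbb C\to\mathcal R$ into one component $\mathcal R$, with $f_j=x_j\circ h$.

The same construction gives $g_j=x_j\circ\tilde h$. On a smaller disc where $\varphi$ is biholomorphic, we have $\tilde h=h\circ\varphi$. Hence $\tilde h$ maps all of $\mathbb C$ into the same component $\mathcal R$.

2\. *The surface is $\mathbb C$ or $\mathbb C\setminus\{0\}$.* In case (a), we claim that $h(q)$ leaves every compact subset of $\mathcal R$ as $q\to+\infty$. Otherwise $h(q_n)\to w\in\mathcal R$ for some sequence $q_n\to+\infty$. Both $x_1$ and $x_2$ then vanish at $w$, to finite order. Thus $|x_2|\ge|x_1|^k$ near $w$ for some $k$, which contradicts $f_2=O(f_1^{\,k+1})$. So $\mathcal R$ is not compact.

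In case (b), $\mathcal R$ is not compact because any two meromorphic functions on a compact Riemann surface are algebraically dependent.

Since $h$ is nonconstant, Liouville's theorem shows that the universal cover of $\mathcal R$ is not the disc. By uniformization, $\mathcal R$ is therefore $\mathbb C$ or $\mathbb C\setminus\{0\}$. In particular, $h$ and $\tilde h$ are entire functions. If $\mathcal R=\mathbb C\setminus\{0\}$, we remain free to exchange its two punctures by $w\mapsto1/w$.

3\. *An unbounded sequence of values has all its preimages on a half-line.* Choose $\varepsilon$ and $M$ valid for all the functions assumed to have property (P). We claim that there are an index $j$ and a sequence $w_n\to\infty$ with $x_j(w_n)\in(-\varepsilon,0)$, where $j=1$ in case (a).

In case (a), step 2 allows us to assume that $h(q_n)\to\infty$ along some sequence $q_n\to+\infty$. Along this sequence $x_1\to0$. So $x_1$ has either a zero or an essential singularity at $\infty$. The claim follows from the open mapping theorem in the first case, and from the great Picard theorem in the second.

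In case (b), $x_1$ and $x_2$ cannot both be rational. One of them has an essential singularity at a puncture, which we take to be $\infty$, and Picard's theorem again applies.

Property (P) for $f_j$ and $g_j$ now shows that all solutions of $h=w_n$ and of $\tilde h=w_n$ lie in $(-\infty,M]$.

4\. *Both factors are affine.* A nonconstant entire function with this property is a polynomial of degree one (Appendix B). Hence $\varphi=h^{-1}\circ\tilde h$ is affine. It maps $\tilde h^{-1}(w_n)$ to $h^{-1}(w_n)$. Both sequences are real and tend to $-\infty$, so $c>0$ and $d\in\mathbb R$. ∎

We can now describe all the ways in which two morphologies produce the same data. For two data maps of the same protocol, let

$$\Sigma=\{(q,\tilde q)\in\mathbb C^2:\ D(q)=\tilde D(\tilde q)\}.\tag{5}$$

**Lemma 3.** *Suppose that the same two rational expressions, applied to $D$ and to $\tilde D$, give pairs $f$ and $g$ satisfying (a) or (b). Then $\Sigma$ consists of isolated points and at most one line $q=c\tilde q$, with $c>0$.*

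*Proof.* Put $U=F_1F_2$ for the first protocol, and $U=F_1$ for the other two, which we use only for cables. By Lemma 1, $U(0)=1$ and $U(q)<1$ for $q>0$. The same holds for $\tilde U$. In particular, $D$ and $\tilde D$ are nonconstant.

The set $\Sigma$ is a proper analytic subset of $\mathbb C^2$, so it consists of isolated points and irreducible curves. Neither coordinate is constant on such a curve, since $D$ and $\tilde D$ are nonconstant. The curve therefore contains a graph $q=\varphi(\tilde q)$ with $\varphi$ nonconstant. By Lemma 2, it is a line $q=c\tilde q+d$ with $c>0$ and $d$ real.

It follows that $\tilde U(\tilde q)=U(c\tilde q+d)$ for all $\tilde q$. Taking $\tilde q=0$ gives $U(d)=1$, so $d\le0$. Taking $\tilde q=-d/c$ gives $\tilde U(-d/c)=1$, so $d\ge0$.

Finally, two different lines would give $U(tq)=U(q)$ for some $t\in(0,1)$. Iterating this identity gives $U\equiv U(0)$, which is false. ∎

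#### 3. Application to the cable equations

*Proof of Theorem 1.* We verify condition (a) for each protocol, always with $f_2=F_1$ and $g_2=\tilde F_1$. By Lemma 1, $f_2\not\equiv0$ and $f_2=O(qe^{-c\sqrt q})$. It suffices to find $f_1$ and $g_1$ with property (P), such that $f_1$ tends to zero and is bounded below by a power of $1/q$.

*Neither law known.* Take $f_1=F_2/F_1=G_{aa}/G_{bb}$, and likewise for $g_1$. Property (P) follows from Lemma 1(i). Since the sites are somato-dendritic, Lemma 1(iv) gives $c/q\le f_1\le C/\sqrt q$ for large $q$.

*The law $z$ known.* Take $f_1=G_{aa}$ and $g_1=\tilde G_{aa}$, which have property (P). We have $f_1\ge c/q$. Also $f_1\to0$, by dominated convergence in Eq. (4) with $G^\infty=0$.

*The law $y$ known.* Set

$$H(q)=qG_{aa}(q)=\sum_k\phi_k(a)^2\frac{q}{q+\lambda_k},\qquad W=\frac1H.\tag{6}$$

By Lemma 1(iii), at least one term is nonconstant. Hence $\operatorname{Im}H\ne0$ whenever $\operatorname{Im}q\ne0$, and $W$ decreases strictly on $(0,\infty)$ to a limit $W_\infty\ge0$. Take $f_1=W-W_\infty$ and $g_1=\tilde W-W_\infty$, with the same constant in both.

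These functions are real only on the real axis. On $(0,\infty)$, each of them either stays positive or tends to a strictly negative limit. So both have property (P). A nonconstant term of Eq. (6) gives $H(2q)-H(q)\ge c/q$ for large $q$, while $H(q)\le Cq$. Therefore

$$f_1(q)\ \ge\ \frac{H(2q)-H(q)}{H(q)H(2q)}\ \ge\ \frac{c'}{q^3}.$$

Lemma 3 thus applies to all three protocols. The points $(q(\omega),\tilde q(\omega))$, $\omega\in I$, form a connected subset of $\Sigma$. If this subset is a single point, $q/\tilde q$ is constant. Otherwise it contains no isolated point of $\Sigma$, and so it lies on the line $q=c\tilde q$. ∎

*A local version.* If one law is known and current is injected at both sites, the laws need only be uniform on the component of $\Gamma\setminus\{a\}$ containing $b$. The rest of the cell, including the soma, may be any linear load for which the impedances exist and $Z_{aa}\neq0$. Indeed, $F_1$ does not depend on this load. Neither does $Z_{bb}-Z_{ab}^2/Z_{aa}=z\,G^0_{bb}(q)$, the input impedance at $b$ with $a$ clamped to zero. The function $G^0_{bb}$ has a nonzero expansion of the form (4), with no constant term and all $\lambda_k>0$. The last two cases of the proof apply with $G^0_{bb}$ in place of $G_{aa}$.

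#### 4. Resistive, capacitive and diffusive media

In an experiment, the membrane time constant $\tau_m$ is also unknown. We now show that it is determined together with the medium. A *relaxation law* is a function of $s=i\omega$ of the form

$$\zeta(s)=\zeta_\infty+\int_{[0,\infty)}\frac{\nu(dt)}{s+t},\qquad \zeta_\infty\ge0,\quad \nu\ge0,\quad\int\frac{\nu(dt)}{1+t}<\infty.\tag{7}$$

This class contains the resistive, capacitive and diffusive media of [2]. The measure $\nu$ has no atoms for a resistor, for the Warburg law $s^{-1/2}$, and for its cut-off form $(1+\sqrt{s/\omega_W})^{-1}$ used in [3].

**Corollary.** *(i) Consider two FC cable models in which $z$ and $\tilde z$ are relaxation laws. Suppose that the first has somato-dendritic sites and nonconstant $q$. If $Z_{aa}$, $Z_{ab}$ and $Z_{bb}$ agree on $I$, then $\tau_m=\tilde\tau_m$ and $z/\tilde z$ is constant.*

*(ii) Consider two FO cable models with resistive cytoplasm, in which $\zeta=z_e^{(m)}/r_m$ and $\tilde\zeta$ are relaxation laws without atoms. If $Z_{aa}$ and $Z_{ab}$ agree on $I$, then $\tau_m=\tilde\tau_m$ and $\zeta=\tilde\zeta$.*

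*Proof.* The identities below extend from the band to $\operatorname{Im}s>0$ by analytic continuation. We let $s$ descend vertically to $-1/\tau_m$. By dominated convergence, a law of the form (7) then satisfies $(s+1/\tau_m)\zeta(s)\to\nu(\{1/\tau_m\})$.

(i) Theorem 1 gives $q=c\tilde q$ with $c>0$. Equality of $Z_{aa}$ then reads

$$\frac{H(q(s))}{1+s\tau_m}=\frac{\tilde H(q(s)/c)}{1+s\tilde\tau_m}.$$

In the limit, $q(s)=(1+s\tau_m)z(s)$ tends to a point of $[0,\infty)$. Both $H$ and $\tilde H$ are finite and positive on $[0,\infty)$. The left side is therefore unbounded, which forces $\tilde\tau_m=\tau_m$. Hence $z=c\tilde z$.

(ii) Theorem 1 gives

$$\frac1{1+s\tau_m}+\zeta(s)=c\Big(\frac1{1+s\tilde\tau_m}+\tilde\zeta(s)\Big).$$

Multiply by $s+1/\tau_m$ and pass to the limit. The left side tends to $1/\tau_m$. The right side tends to $c/\tau_m$ if $\tilde\tau_m=\tau_m$, and to zero otherwise. So $\tilde\tau_m=\tau_m$ and $c=1$. ∎

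Part (ii) leaves no free factor. It determines both the frequency dependence of the extracellular impedance and its size relative to the membrane resistance. These are the two quantities disputed in [3–5].

### B. Three-dimensional tissue

In this section, we drop the cable approximation. The recorded cell may have any Lipschitz shape and may exchange current with its neighbours. The exponential decay of Lemma 1(iv) is no longer available, so we use condition (b) instead.

**Theorem 2.** *Fix any spatial morphology. For almost every pair of centres $(a,b)\in\mathcal D^2$, every admissible radius $r_b$, and all admissible radii $r_a$ except at most one, the following holds for all laws. If another model, of cable or spatial type, has the same $F_1$ and $F_2$ on $I$, then $q/\tilde q$ is constant on $I$.*

*Proof.* Take $f_1=G_{aa}/G_{bb}=F_2/F_1$ and

$$f_2=\frac{G_{aa}+2G_{ab}+G_{bb}}{G_{bb}}=f_1+2F_2+1,$$

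and define $g_1,g_2$ in the same way. All four functions have property (P), by Lemma 1(i). The pair $f_1,f_2$ generates the same field as $F_1,F_2$. By Lemma 3 and the connectedness argument above, it suffices to show that $F_1$ and $F_2$ are algebraically independent.

The modes are harmonic in $\mathcal D$, so $\ell_j(\phi_k)=\phi_k(j)$. For each eigenvalue $\lambda$, set

$$E_\lambda(a,b)=\sum_{\lambda_k=\lambda}\phi_k(a)\phi_k(b),\qquad \rho_\lambda(a,b)=\frac{E_\lambda(a,b)}{E_\lambda(b,b)},$$

where the ratio is defined when $E_\lambda(b,b)>0$. In that case $G_{bb}$ has a pole at $-\lambda$, and $F_2(-\lambda)=\rho_\lambda(a,b)$. Appendix C shows that, for almost every $(a,b)$, these ratios take infinitely many distinct values. Fix such a pair of centres, and fix $r_b$.

By the mean value property, $G_{ab}$ does not depend on $r_a$. Neither do $G_{bb}$ and $F_2$. Decreasing $r_a$ from $r'$ to $r$ adds to $V_a/z$ the function

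$$\frac1{4\pi\sigma_i}\Big(\frac1{\max(|x-a|,r)}-\frac1{\max(|x-a|,r')}\Big),$$

which is supported inside the cell. Hence $G_{aa}$ increases by the nonzero constant $(1/r-1/r')/(4\pi\sigma_i)$.

Suppose that $F_1$ and $F_2$ are algebraically dependent for two values of $r_a$. Since $F_2$ is nonconstant, $1/F_1=G_{aa}/G_{ab}$ is algebraic over $\mathbb C(F_2)$ for both values. Subtracting shows that $G_{ab}$ is algebraic over $\mathbb C(F_2)$, and so is $G_{bb}=G_{ab}/F_2$. Thus

$$\sum_{j=0}^nP_j(F_2)\,G_{bb}^{\,j}=0$$

for polynomials $P_j$ with $P_n\not\equiv0$. Dividing by $G_{bb}^{\,n}$ and letting $q\to-\lambda$ gives $P_n(\rho_\lambda(a,b))=0$. So $P_n$ has infinitely many roots, a contradiction. ∎

### C. Finite and noisy data

Theorem 1 uses exact data on a continuum of frequencies. Either requirement can be relaxed when the model is known to be of bounded size.

Let $\mathcal C_N$ be the class of cable models with the following properties. There are at most $N$ edges, and $p$ and $m$ are constant on each. The sites are vertices, and the only atom is a soma at $a$. The edge lengths, the values of $p$ and $m$, and $\mu(\{a\})$ all lie in $[1/N,N]$. Finally, $q(\omega)$ stays in

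$$Q_N=\{q:\ |q|\le N,\ \operatorname{dist}(q,(-\infty,0])\ge1/N\}.$$

The laws still range over an infinite-dimensional set.

**Theorem 3.** *There are constants $K,C,\alpha>0$, depending only on $N$, such that the following holds for any two models in $\mathcal C_N$ and each protocol in Eq. (3).*

*(i) If the data agree at $n>K$ frequencies at which $q$ takes distinct values, then $q/\tilde q$ has one and the same value at $n-K$ or more of them.*

*(ii) If $|D(q(\omega))-\tilde D(\tilde q(\omega))|\le\delta$ on $I$, then*

$$\Big|\frac{q(\omega)}{q(\omega')}-\frac{\tilde q(\omega)}{\tilde q(\omega')}\Big|\le C\delta^\alpha\qquad\text{for all }\omega,\omega'\in I.\tag{8}$$

*Proof.* We use three facts about globally subanalytic sets and functions, which we call definable [15].

- A function that is real-analytic near a compact semialgebraic set is definable on that set, and first-order constructions preserve definability.
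- A definable family of sets is definably trivial over each piece of a finite definable partition of its base. So the number of connected components of its members is uniformly bounded, and the relation "lying in the same component" is definable.
- A definable function that tends to zero as $\delta\to0^+$ is $O(\delta^\alpha)$ for some $\alpha>0$.

There are finitely many marked graphs, so we may fix those of the two models. Their joint parameters $\theta$ range over a compact box. After rescaling the edges to unit length, $A+qB$ depends analytically on $(\theta,q)$. For $q\in\mathbb S$ it is invertible and $G_{jj}\ne0$. The data maps are therefore definable, and so is the family of compact sets

$$X(\theta,\delta)=\{(q,\tilde q)\in Q_N^2:\ |D(q)-\tilde D(\tilde q)|\le\delta\}.$$

Let $K$ bound the number of their components. By Lemma 3, every point of $X(\theta,0)$ is a component by itself, unless it lies on the line $q=c\tilde q$. This proves (i).

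For (ii), let $e(\delta)$ be the supremum of $|q_1\tilde q_2-q_2\tilde q_1|$ over all $\theta$ and all pairs of points $(q_1,\tilde q_1)$, $(q_2,\tilde q_2)$ in one component of $X(\theta,\delta)$. We set $e(\delta)=0$ if there are no such points. This function is definable and bounded.

Suppose that $e(\delta)$ does not tend to zero with $\delta$. Take $\delta_n\to0$ and components of $X(\theta_n,\delta_n)$ containing pairs for which the determinant stays away from zero. Along a subsequence, $\theta_n\to\theta$, and the components converge in the Hausdorff metric to a connected subset of $X(\theta,0)$. This subset contains two points with nonzero determinant. But by Lemma 3, it is a single point or lies on a line through the origin, a contradiction.

Hence $e(\delta)\le C\delta^\alpha$. The path $(q(\omega),\tilde q(\omega))$ lies in one component of $X(\theta,\delta)$, and $|q|,|\tilde q|\ge1/N$. This gives Eq. (8). ∎

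### D. Limits of identification

We now show that none of the following can simply be dropped: the second site, the bound on the morphology, and the condition on the sites. The two propositions are proved in Appendix D.

#### 1. A single recording site

**Proposition 1.** *Take any cable model in which $q$ is nonconstant and $\operatorname{Re}q>0$ on $I$. Add a sufficiently small membrane area $\varepsilon>0$ at $a$. Keeping either law fixed, one can choose the other, continuous on $I$, so that $Z_{aa}$ is unchanged on $I$ and $q/\tilde q$ is not constant.*

The confusion can also occur between passive models at all frequencies. For a standard cable, Eq. (4) is Rall's expansion in equalizing time constants [1]:

$$Z_{aa}=\frac1{\mu(\Gamma)(1+i\omega\tau_m)}+\sum_{\lambda_k>0}\frac{\phi_k(a)^2}{1+\lambda_k+i\omega\tau_m}.$$

This is exactly the impedance of a bare soma in series with a medium of the form (7), which is the ambiguity raised in [4].

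#### 2. Unbounded morphologies

Dendritic spines are known to act as a modified membrane law [16, 17]. In our setting, this idea rules out any stability estimate that is uniform over all morphologies.

**Proposition 2.** *Take an FO cable model with resistive cytoplasm, in which $z_e^{(m)}/r_m$ is a nonzero relaxation law with $\nu$ carried by $(1/\tau_m,\infty)$. A positive constant is an example. For every $\delta>0$, there is an SC model with the same $\tau_m$, on $\Gamma$ with finitely many side branches added, whose impedances between all pairs of points of $\Gamma$ are within $\delta$ of the original ones on $I$.*

Here $\tilde q/q=1+(1+i\omega\tau_m)z_e^{(m)}/r_m$, which is nonconstant and independent of $\delta$.

#### 3. Symmetric sites

A uniform unit cable recorded at its two ends has $F_1=F_2=1/\cosh\sqrt q$. Adding equal atoms $\varepsilon$ at both ends gives

$$\tilde F_1=\tilde F_2=\big(\cosh\sqrt{\tilde q}+\varepsilon\sqrt{\tilde q}\,\sinh\sqrt{\tilde q}\big)^{-1}.$$

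Near zero, $\tilde q=\tilde F_1^{-1}(F_1(q))$ matches both transfer functions, and it lies in $\mathbb S$ when $\operatorname{Re}q>0$. This map is not linear, because $\cosh k+\varepsilon k\sinh k$ is not of the form $\cosh ck$. Case 1 of Theorem 1 therefore needs some condition on the sites.

## IV. Discussion

We have shown that, within generalized cable theory with spatially uniform laws, the effects of the medium and of the morphology can be separated.

The first main result is a converse to an observation of [2]. There it was noted that the spatial profile of the potential can reveal the medium only through $\kappa_\lambda$. Theorem 1 shows that reciprocal recordings at the soma and at one dendritic site already determine $\kappa_\lambda^2(\omega)$ up to scale, for every finite cable morphology. No family of candidate media has to be chosen. The membrane law is also arbitrary, so uniformly distributed quasi-active conductances are included. Theorem 2 shows that this conclusion is not an artefact of the cable approximation.

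The second main result concerns the debate in [3–5]. The impedance at one site cannot determine an unrestricted medium when the morphology is unknown. For open-circuit models with resistive cytoplasm and a resistive or diffusive medium, one further recording site determines the disputed impedance relative to the membrane resistance. At finite precision, anatomy is still needed, but only in the form of bounds. Theorem 3 requires no reconstruction of the cell, whereas Proposition 2 shows that unresolved fine branches can defeat any number of intracellular electrodes on the resolved tree.

Several limitations remain. The laws must be uniform, at least on the recorded dendrite, so gradients of the membrane time constant within it are not covered. In three dimensions, we have not treated different frequency dependences in the two bulk media. When neither law is known, only their product is identified in general, and we separated them under the assumptions of the Corollary. We also assumed that the potential at an injection site is free of electrode artefacts, which may require separate pipettes for current and voltage. Finally, the constants in Theorem 3 are not explicit. Estimating them for realistic neurons would show what recording precision is needed.

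## Appendix A: Proof of Lemma 1

The form $A+B$ is an equivalent inner product on $\mathcal H$, by the Poincaré and trace inequalities. In this inner product, $B$ is represented by a self-adjoint operator $T$ with $0\le T\le1$. It is compact, by compactness of the Sobolev embedding or of the trace.

Let $e_k$ be orthonormal eigenvectors for its nonzero eigenvalues $1/(1+\lambda_k)$, and put $\phi_k=\sqrt{1+\lambda_k}\,e_k$. The form $A+qB$ is represented by $1+(q-1)T$, and inverting this operator gives Eq. (4). The series converges locally uniformly away from the poles. The term $G^\infty$ is the contribution of $\ker T$, which is trivial for cables.

Write $\mathcal E_q(v)=A(v,v)+qB(v,v)$. For $q>0$, $G$ is the Gram matrix of the independent functionals $\ell_a,\ell_b$ in the norm dual to $\mathcal E_q$. It is therefore positive definite, and

$$G_{jj}(q)=\max_{v\ne0}\ \ell_j(v)^2/\mathcal E_q(v).\tag{A1}$$

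*Part (i).* Every term of $t^TGt$ in Eq. (4) lies in the closed sector between the arguments $0$ and $-\arg q$. This sector has opening less than $\pi$, and the terms are not all zero. So $t^TGt$ is a nonzero point of the sector, and both claims follow.

*Part (ii).* The modes with $\lambda_k=0$ are constant on the recorded cell, and at least one is nonzero there. The four entries of $G$ thus have the same positive residue at zero, so $F_1(0)=F_2(0)=1$. Positive definiteness gives $F_1F_2<1$ for $q>0$.

*Part (iii).* For $q>0$, let $u$ solve $(A+qB)(u,\cdot)=\ell_a$. Then $v=u/u(a)$ is the unique minimizer of $\mathcal E_q$ subject to $v(a)=1$. Truncation shows that $0\le v\le1$.

Suppose that $F_1=v(b)=1$. Along each direction leaving $b$, the flux $pv'$ is strictly increasing near $b$, since $(pv')'=qmv>0$. The initial fluxes sum to $q\mu(\{b\})\ge0$, so one of them is nonnegative. In that direction $v$ exceeds $1$, a contradiction. Hence $F_1<1$.

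If $\phi_k(a)=0$ whenever $\lambda_k>0$, then Eq. (4) gives $F_1\equiv1$, which we have just excluded.

*Part (iv).* Taking $v=1$ in Eq. (A1) gives $G_{jj}\ge1/(q\mu(\Gamma))$. Also $G_{jj}(q)\le G_{jj}(1)$ for $q\ge1$. If $a$ carries an atom, Eq. (A1) gives $G_{aa}\le1/(q\mu(\{a\}))$. If $b$ carries none, the function $v=\max(0,1-\sqrt q\,\operatorname{dist}(x,b))$ has $\mathcal E_q(v)\le C\sqrt q$ for large $q$, so $G_{bb}\ge c/\sqrt q$.

For $G_{ab}$ we use an exponential weight, following Agmon [18]. Choose $\beta>0$ with $\beta^2p\le m/2$. Put $\psi=\beta\sqrt q\,\operatorname{dist}(x,a)$ and $w=e^\psi u$. Testing the equation for $u$ against $e^{2\psi}u$ gives

$$\mathcal E_q(w)-\beta^2q\int pw^2\,dx=G_{aa}(q).$$

Hence $\mathcal E_{q/2}(w)\le G_{aa}(q)$. By Eq. (A1), for $q\ge2$,

$$e^{2\psi(b)}G_{ab}(q)^2=w(b)^2\le G_{bb}(q/2)\,G_{aa}(q)\le C.\qquad∎$$

## Appendix B: Entire functions with preimages on a half-line

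Let $h$ be entire and nonconstant. Suppose that $w_n\to\infty$ and that all solutions of $h=w_n$ lie in $(-\infty,M]$. We show that $h$ has degree one. This is a known consequence of the following case of Edrei's theorem [13]: *an entire function that takes two distinct finite values only on one ray has order at most $1/2$.*

By this theorem, $h$ has order at most $1/2$. After a translation, we may assume that $M<0$. Hadamard's factorization then gives

$$\frac{h(q)-w_n}{h(0)-w_n}=\prod_j\Big(1+\frac q{t_{n,j}}\Big),\qquad t_{n,j}>0.$$

In this product, the coefficient of $q^k$ lies between $0$ and $\big(\sum_j1/t_{n,j}\big)^k/k!$. Therefore

$$|h^{(k)}(0)|\le|h'(0)|^k\,|h(0)-w_n|^{1-k}.$$

Letting $n\to\infty$ gives $h^{(k)}(0)=0$ for all $k\ge2$. ∎

## Appendix C: The modes of a spatial morphology

We show that the ratios $\rho_\lambda(a,b)$ take infinitely many values for almost every $(a,b)$.

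First, the restrictions of the modes to $\mathcal D$ span an infinite-dimensional space. To see this, take any harmonic polynomial $w$. Define $u=w$ in $\mathcal D$. Outside, let $u\in H^1(\Omega\setminus\overline{\mathcal D})$ be the Lax–Milgram solution, vanishing on $\partial\Omega$, of

$$\int_{\Omega\setminus\overline{\mathcal D}}\sigma\,\nabla u\cdot\nabla v\,dx=-\int_{\partial\mathcal D}\sigma_i\,(\partial_nw)\,v\,dS,$$

where $n$ is the outward normal of $\mathcal D$. Then $A(u,v)=0$ for every $v\in\mathcal H$ without jumps. These functions $v$ form $\ker T$, so $u$ lies in $(\ker T)^\perp$, the closed span of the modes. If the restricted modes spanned a finite-dimensional space, that space would be closed in $H^1(\mathcal D)$. It would then contain all harmonic polynomials, which is impossible.

Next, consider the eigenvalues with $E_\lambda\not\equiv0$ on $\mathcal D^2$. For each of them, $\rho_\lambda$ is a quotient of real-analytic functions and is defined almost everywhere. As $b$ varies, the functions $\rho_\lambda(\cdot,b)$ span the restriction of the $\lambda$-eigenspace to $\mathcal D$, which is finite-dimensional. By the previous paragraph, there must be infinitely many distinct functions $\rho_\lambda$.

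Since $\mathcal D^2$ is connected, two distinct quotients of real-analytic functions agree only on a null set. Removing countably many null sets proves the claim. ∎

## Appendix D: Models with matching recordings

*Proof of Proposition 1.* Let $Y=1/G_{aa}$, so that $W=Y/q$. The added area changes these functions into $Y+\varepsilon q$ and $W+\varepsilon$. To keep $Z_{aa}$ unchanged, we must solve

$$Y(\tilde q)+\varepsilon\tilde q=Y(q)\quad(z\text{ fixed}),\qquad W(\tilde q)+\varepsilon=W(q)\quad(y\text{ fixed}).\tag{D1}$$

Both $-G_{aa}'$ and $H'$ are nontrivial sums of the functions $(q+\lambda_k)^{-2}$ with nonnegative coefficients. For $\operatorname{Re}q>0$, these functions are all positive, or all have imaginary parts of the same strict sign. So $Y'$ and $W'$ do not vanish there. For small $\varepsilon$, the implicit function theorem gives a solution $\tilde q$ of Eq. (D1) that is continuous in $q$ and uniformly close to $q$ on the compact set $q(I)$.

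Suppose that $\tilde q=cq$. Since $q(I)$ is infinite and compact, Eq. (D1) then holds for all $q$. With $y$ fixed, setting $q=0$ gives $\varepsilon=0$. With $z$ fixed, we use

$$Y(q)=\mu(\Gamma)\,q-\gamma q^2+O(q^3),\qquad \gamma=\mu(\Gamma)^2\sum_{\lambda_k>0}\frac{\phi_k(a)^2}{\lambda_k}>0.$$

Comparing coefficients gives $c(\mu(\Gamma)+\varepsilon)=\mu(\Gamma)$ and $c^2=1$. Both cases contradict $\varepsilon>0$. ∎

*Proof of Proposition 2.* Put $u=1+i\omega\tau_m$. Then

$$\frac1y=\frac1u+\zeta_\infty+\int\frac{\tau_m\,\nu(dt)}{u+\tau_mt-1}$$

is a Stieltjes function of $u$. The reciprocal of a nonzero Stieltjes function is a complete Bernstein function [19, Theorems 6.2 and 7.3]. Since $y\to0$ as $u\to0^+$, this means that

$$y=\beta u+\int_{(0,\infty)}\frac u{u+t}\,\eta(dt),\qquad \beta\ge0,\quad\eta\ge0.$$

So $y$ is a uniform limit on $I$ of finite sums $y_n=\sum_j\big(R_j+1/(S_ju)\big)^{-1}$, with $R_j,S_j>0$.

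Choose finite sums of atoms $\mu_n$ converging weakly to $\mu$. The corresponding forms $B_n$ converge to $B$ in norm, because the unit ball of $\mathcal H$ is uniformly bounded and equicontinuous.

Remove the membrane from $\Gamma$. At each atom of $\mu_n$, of weight $w$, attach for each $j$ a membrane-free neck of resistance $R_j/w$, ending in a compartment of area $wS_j$ with law $u$. These branches have total admittance $wy_n$. The response on $\Gamma$ is therefore governed by $A+y_nB_n$. This form converges in norm, uniformly on $I$, to the invertible form $A+yB$. The impedances thus converge uniformly over $I$ and over all pairs of points.

Finally, fix a large $n$ and give all edges a small positive membrane density. This is an arbitrarily small perturbation of an invertible form, and it produces an SC model as defined in Section II. ∎
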